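# How Many Topics Does It Take to Measure Influence? Cover Times and Sharp Thresholds on Sparse Follower Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** Xia, Mankad and Michailidis model retweets and mentions among $n$ accounts by interacting counting processes. They show that the partial likelihood estimator is consistent when $n$ is fixed and the number $\Gamma$ of topics grows. We determine how $\Gamma$ must grow with $n$. We assume independent topics, a bounded number of accounts followed by each user, bounded interaction effects and activity moments, and nondegeneracy conditions on the network, the baselines and the posts. Whenever $\Gamma/\log n\to\infty$, the minimax sup-norm rate is $\sqrt{t_{\rm cov}/(n\Gamma)}$, where $t_{\rm cov}$ is the cover time of a bipartite version of the follower network. A corrected estimator attains this rate and is asymptotically normal in every direction, with the inverse partial information as covariance. We also bound the error of the original estimator when $\Gamma\gg\sqrt n$. On an explicit network it is inconsistent when $\Gamma$ is a large constant multiple of $\sqrt n$, although $\Gamma\gg\log n$ suffices for the corrected estimator.

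## 1. Introduction

Social media platforms record who posts, who responds and when. These records allow an account to be ranked by the reactions it provokes rather than by the size of its audience. Xia, Mankad and Michailidis (2014) proposed a proportional hazards model for this purpose. Each account has an influence parameter and a susceptibility parameter, and each topic of discussion is a new run of the system with its own unknown baseline hazard.

Their Theorem 1 states that the maximum partial likelihood estimator $\hat\Omega$ is consistent as the number $\Gamma$ of topics grows. In the manner of Andersen and Gill (1982), it fixes the number $n$ of accounts and assumes that certain risk-set averages have nondegenerate limits. It gives no rate or limit law. Their simulations show the error increasing with $n$, which raises the question of how many topics a large network requires.

Existing theory does not answer this question. Perry and Wolfe (2013) and Sit, Ying and Yu (2021) treat a parameter of fixed dimension. Chen et al. (2023) allow a growing number of node effects in a Cox network model, but observe a separate process for every ordered pair of nodes and assume almost surely bounded covariates. Here there is one process per account, and the covariates are unbounded functions of the other accounts' responses.

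In this paper we answer the question under Conditions (A)–(C) of Section 4. The main restriction is that each account follows a bounded number of others. An account may have order $n$ followers, and no spectral gap is assumed.

* For $\Gamma\gg\sqrt n$ we bound the sup-norm error of $\hat\Omega$, and for $\Gamma\gg n$ we prove its asymptotic normality (Theorem 1). Neither growth rate can be lowered in general (Theorem 4).
* We construct an estimator $\tilde\Omega$ that has the same normal limit as soon as $\Gamma\gg\log n$. Its sup-norm error is of order $\sqrt{t_{\rm cov}/(n\Gamma)}$ (Theorem 2).
* This rate is minimax optimal (Theorem 3). Over a natural parameter set, uniform consistency is possible if and only if $n\Gamma$, the order of the number of responses, is of larger order than the cover time (Corollary 1).

Section 2 describes the model and Section 3 the new estimator. Section 4 states the general results, and Section 5 evaluates both estimators on particular networks. Section 6 discusses related work and limitations. The proofs are in the Appendix.

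## 2. The model and the influence measure

Let $n\ge2$. Write $i\to j$ if account $j\neq i$ follows account $i$, and let $E$ be the set of these edges. The topics $l=1,\dots,\Gamma$ are independent, not necessarily identically distributed, and observed on $[0,t_0]$. In topic $l$, let $A_i(t,l)$ count the posts of $i$, let $N_i(t,l)$ count its *responses* (retweets and mentions), and put $M_i=A_i+N_i$.

Posts are exogenous. Given the posts, the processes $N_j$ have no common jumps and have intensities

$$\lambda_{j,l}(t)=\lambda_{0,l}(t)\exp\Big\{\sum_{i\to j}(\alpha_i+\beta_j)x_i(t,l)\Big\},\qquad x_i(t,l)=\log\{1+M_i(t-,l)\}.\tag{1}$$

The baselines $\lambda_{0,l}$ are unknown deterministic functions. We usually suppress $t$ and $l$.

Let $\mathcal G$ be the bipartite graph whose vertices are the parameters that occur in (1), with an edge between $\alpha_i$ and $\beta_j$ when $i\to j$. Number the accounts so that account 1 has a follower, set $\alpha_1=0$, and collect the remaining parameters in $\Omega$. The *edge effects* $\theta_{ij}=\alpha_i+\beta_j$ form a vector $\theta=B\Omega\in\mathbb R^E$. The matrix $B$ is injective exactly when $\mathcal G$ is connected, so connectivity is necessary for identifying $\Omega$.

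Let $Z_j\in\mathbb R^E$ have entry $x_i$ on each edge $i\to j$ and zeros elsewhere. The log partial likelihood and the partial information are

$$LL(\theta')=\sum_{l,j}\int\Big\{\theta'^\top Z_j-\log\sum_ke^{\theta'^\top Z_k}\Big\}dN_j,\qquad \mathcal I=\sum_l\mathbb E\sum_j\int(Z_j-\bar Z)^{\otimes2}\lambda_j\,dt,$$

where $\bar Z=\sum_j\lambda_jZ_j/\sum_j\lambda_j$. The estimator $\hat\Omega$ maximizes $LL(B\,\cdot)$, and $\hat\theta=B\hat\Omega$. With $\bar M_i$ the observed average activity of an account $i$ that has followers, the influence measure of Xia et al. is

$$\Xi_i(\theta)=\log\sum_{j:\,i\to j}(1+\bar M_i)^{\theta_{ij}}.$$

After a change of sign of the $\beta_j$, the matrix $B^\top B$ is the Laplacian of $\mathcal G$ grounded at $\alpha_1$. For connected $\mathcal G$, let $\eta\sim N(0,(B^\top B)^{-1})$, which up to these signs is the Gaussian free field, and put

$$g=\mathbb E\|\eta\|_\infty,\qquad R=\max_u\operatorname{Var}\eta_u .$$

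Thus $R$ is the largest effective resistance from $\alpha_1$. Let $t_{\rm cov}$ be the expected time for simple random walk on $\mathcal G$ to visit every vertex, from the worst starting point. Ding, Lee and Peres (2012) proved that $t_{\rm cov}\asymp|E|g^2$, with universal constants.

## 3. Computation and inference

The partial likelihood has a bias of order $1/\Gamma$ on each edge, and these biases can add up across the network. Our estimator is built so that they cancel exactly.

**A pilot whose error has a known law.** Go through the edges $e=(i\to j)$ in turn. Give $e$ a *control* $j'$, namely the least used account so far among those that do not follow $i$. The choice $j'=i$ is allowed. Then colour the edges greedily so that edges of the same colour have disjoint pairs $\{j,j'\}$.

Call $e$ *active* at time $t$ if $M_i(t-)=1$ and $M_u(t-)=0$ for every other account $u$ followed by $j$ or $j'$. While $e$ is active, $\lambda_j=2^{\theta_e}\lambda_0$ and $\lambda_{j'}=\lambda_0$. Each topic will also receive a colour. In a topic with the colour of $e$, the first response by $j$ or $j'$ while $e$ is active, if there is one, is a *trial* for $e$. It is a success if it comes from $j$.

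Given a group of topics and an integer $m$, list the trials for $e$ in order of topic and attach an independent standard exponential variable to each. Let $T_e^1$ and $T_e^0$ be the sums of these variables up to and including the $m$th success and the $m$th failure. The pilot estimate of $\theta_e$ is $\log_2(T_e^0/T_e^1)$. This adapts a device of Huber (2017). Lemma 3 shows that, provided there are enough trials, the pilot errors are independent with moment generating function

$$\phi(x)=\prod_{r\ge m}\Big\{1-\frac{x^2}{(r\log2)^2}\Big\}^{-1}.\tag{2}$$

**A corrected score.** Let the risk set $\mathcal R=\mathcal R(t,l)$ consist of the accounts $j$ with $M_i(t-)\le\tau$ for all $i\to j$. Declare it empty if there are fewer than $n/2$ such accounts or if $\sum_jN_j(t-)>\tau n$. For $a\in\mathbb R^E$, let $\bar Z^a$ and $V^a$ be the mean and covariance of $(Z_j)_{j\in\mathcal R}$ under weights proportional to $e^{a^\top Z_j}$. Both are zero if $\mathcal R$ is empty.

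> **Algorithm 1.** Put $\omega=\Gamma/\log n$, $\pi=\omega^{-1/8}/3$, $m=\lceil\omega^{-1/4}\Gamma\rceil$ and $\tau=\log\omega$.
>
> 1. Independently place each topic in group $\mathcal L_1$, $\mathcal L_2$ or $\mathcal L_3$ with probabilities $\pi,\pi,1-2\pi$, and give it a uniformly random colour.
> 2. Compute a pilot $a$ from $\mathcal L_1$ and a pilot $b$ from $\mathcal L_2$.
> 3. Compute
> $$\hat H=\frac{1-2\pi}{\pi}\sum_{l\in\mathcal L_1}\int\sum_{j\in\mathcal R}V^a\,dN_j,\qquad \Psi=\sum_{l\in\mathcal L_3}\int\sum_{j\in\mathcal R}(Z_j-\bar Z^a)\frac{e^{(a-b)^\top Z_j}}{\prod_{i\to j}\phi(x_i)}\,dN_j .$$
> 4. Return $\tilde\Omega=(B^\top\hat HB)^{-1}B^\top(\hat Hb+\Psi)$ and $\tilde\theta=B\tilde\Omega$. If a step is undefined, return zero.

The factor $e^{-b^\top Z_j}$ cancels the relative risk, much as in interaction screening (Vuffray et al., 2016). Division by $\phi$ removes the mean effect of the pilot error, as in corrected scores for measurement error (Nakamura, 1990). The algorithm solves one linear system and uses none of the constants below.

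## 4. Properties of the estimates

Fix constants $\kappa\ge2$ and $\kappa_1,\kappa_2,\dots$.

**(A) Network.** No account is isolated and $\mathcal G$ is connected. Each account follows at most $\kappa$ accounts. For each $i$, at least $n/\kappa$ accounts, counting $i$, do not follow $i$.

**(B) Baselines and posts.** In each topic the posting processes are independent and $\int_0^{t_0}\lambda_{0,l}\le\kappa$. There is $s_l\le t_0$ with $\int_0^{s_l}\lambda_{0,l}\ge1/\kappa$ and $\mathbb P\{A_i(s_l,l)=0\}\ge1/\kappa$ for all $i$.

**(C) Effects and activity.** $\|\theta\|_\infty\le\kappa$, and $\mathbb EM_i(t_0,l)^q\le\kappa_q$ for all $i,l$ and all integers $q\ge1$.

Limits are taken along arbitrary sequences of models with the same constants, and $n$ may be fixed or growing. The symbols $c,C>0$ depend only on these constants. For a fixed network without isolated accounts, (A) amounts to connectivity of $\mathcal G$. In general it gives $g^2\asymp t_{\rm cov}/n$.

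Condition (C) can be checked from the parameters. Let $\mathcal P$ be the set of $\Omega$ with $\|\theta\|_\infty\le\kappa$ and $\sum_{i\to j}\max(\theta_{ij},0)\le1$ for every $j$.

**Proposition 1.** *Assume (B), and that each moment of $A_i(t_0,l)$ is uniformly bounded. Then (C) holds uniformly over $\mathcal P$.*

The first theorem concerns the original estimator.

**Theorem 1.** *Assume (A)–(C) and $\Gamma/\sqrt n\to\infty$. With probability tending to one, $\hat\Omega$ exists and is unique. Moreover,*

$$\|\hat\Omega-\Omega\|_\infty=O_P\Big(\frac g{\sqrt\Gamma}+\frac{\sqrt{nR}}\Gamma\Big),\qquad \|\hat\theta-\theta\|_\infty=O_P\Big(\sqrt{\frac{\log n}\Gamma}+\frac{\sqrt n}\Gamma\Big).$$

*If $\Gamma/n\to\infty$, then for every deterministic sequence of nonzero vectors $z$,*

$$\frac{z^\top(\hat\Omega-\Omega)}{\{z^\top(B^\top\mathcal IB)^{-1}z\}^{1/2}}\Rightarrow N(0,1).\tag{3}$$

The proof uses the assumptions on posts in (B) only to obtain $B^\top\mathcal IB\succeq c\Gamma B^\top B$. That inequality is the counterpart of the positive definiteness assumed by Xia et al., and it may be assumed in their place.

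**Theorem 2.** *Assume (A)–(C) and $\Gamma/\log n\to\infty$. Then*

$$\|\tilde\Omega-\Omega\|_\infty=O_P\Big(\frac g{\sqrt\Gamma}\Big),\qquad\|\tilde\theta-\theta\|_\infty=O_P\Big(\sqrt{\frac{\log n}\Gamma}\Big),$$

*and (3) holds with $\tilde\Omega$ in place of $\hat\Omega$. It remains true when $\mathcal I$ is replaced by $\hat H$.*

Both rates are optimal on every network satisfying (A).

**Theorem 3.** *Fix a network, baselines and posting laws satisfying (A) and (B). For every $\Gamma\geq1$ and every possibly randomized estimator $\check\Omega$, even one that uses the true baselines,*

$$\sup_{\Omega\in\mathcal P}\mathbb P\Big\{\|\check\Omega-\Omega\|_\infty\ge\frac{c\,g}{\sqrt{\Gamma+\log n}}\Big\}\ge c .$$

*The same holds for $\|B\check\Omega-\theta\|_\infty$, with $\sqrt{\log n}$ in place of $g$.*

Since $g^2\ge c\log n$ by (5) below, Theorems 2 and 3 give the following threshold.

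**Corollary 1.** *Assume (A) and the hypotheses of Proposition 1. An estimator of $\Omega$ that is consistent in sup norm, uniformly over $\mathcal P$, exists if and only if $n\Gamma/t_{\rm cov}\to\infty$. Such an estimator of $\theta$ exists if and only if $\Gamma/\log n\to\infty$.*

The influence measure depends only on the edge effects, so its rate does not involve the cover time.

**Proposition 2.** *Under the hypotheses of Theorem 2, uniformly over accounts $i$ with followers,*

$$|\Xi_i(\tilde\theta)-\Xi_i(\theta)|\le\log(1+\bar M_i)\,O_P\big(\sqrt{\log n/\Gamma}\big).$$

This follows from Theorem 2 because the log-sum-exp function is 1-Lipschitz in the sup norm.

## 5. Performance on particular networks

The comparison in this section is analytic. Standard cover times and resistances give the first three rows of the table. Each entry is a quantity that $\Gamma$ must exceed by a diverging factor for sup-norm consistency.

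| $\mathcal G$ | Necessary, and sufficient for $\tilde\Omega$ | Sufficient for $\hat\Omega$ |
|---|---|---|
| Bounded-degree expander | $\log n$ | $\sqrt n$ |
| Square grid | $\log^2n$ | $\sqrt{n\log n}$ |
| Path | $n$ | $n$ |
| Chain of hubs | $\log n$ | $\sqrt n$ |

The *chain of hubs* has hubs $h_0,\dots,h_k$, where $h_0$ is account 1. Between $h_{s-1}$ and $h_s$ we place $k$ gadgets. Each gadget has three new accounts $i_0,j_1,j_2$ and five edges

$$h_{s-1}\to j_1,\quad h_s\to j_1,\quad i_0\to j_1,\quad h_{s-1}\to j_2,\quad i_0\to j_2.\tag{4}$$

Thus $n=3k^2+k+1$. Take $\Omega=0$, no posts and $\lambda_{0,l}=1$, so that the $N_j$ are independent Poisson processes. Put $\sigma_r=\int_0^{t_0}\mathbb E\{x_1(t)-\mathbb Ex_1(t)\}^rdt$. The integrand for $r=3$ is $t\log^32+O(t^2)$, so we can fix $t_0$ with $\sigma_3>0$.

**Theorem 4.** *This model satisfies (A)–(C), with $R\asymp1$ and $g^2\asymp\log n$. If $\Gamma/k\to\infty$ and $\Gamma/k^2\to0$, then*

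$$\hat\alpha_{h_k}=\frac{\sigma_3}{28\sigma_2^2}\,\frac k\Gamma\,\{1+o_P(1)\},$$

*and (3) fails. For every sufficiently large constant $C_0$, the estimator $\hat\alpha_{h_k}$ is inconsistent when $\Gamma=\lceil C_0k\rceil$ and $k\to\infty$.*

## 6. Discussion

The closest results on graph geometry concern models with independent observations. Effective resistance governs entrywise error in the linear additive model (Chen, Xi and Yu, 2024) and in pairwise comparisons (Hendrickx, Olshevsky and Saligrama, 2019; Chen, 2023). The recent Bradley–Terry bounds of Han, Luo and Xu (2026) and Yang and Ma (2026) cover general graphs, but require the count-weighted spectral gap to be at least of order $\log n$. On a square grid, that means at least order $n\log n$ observations per edge, against the threshold $\log^2n$ found here. Like Han, Luo and Xu, we analyse the likelihood around one Newton step from the truth. The bias in Theorem 4 is an incidental parameter effect in the sense of Neyman and Scott (1948).

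Our results do not cover networks in which the number of accounts followed grows with $n$, or explosive activity. The corrected estimator is randomized, and its tuning was chosen for the proof. We have not studied its behaviour in small samples.

## Appendix: Proofs

### A.1 Notation and tools

We write $\|\cdot\|$ for the Euclidean or operator norm, and $\|\cdot\|_p$ for the $L^p$ norm of a random variable. Let $S$ be the range of $B$, let $P$ be the orthogonal projection onto $S$, and put $K=B(B^\top\mathcal IB)^{-1}B^\top$. Then $KP=K$, $P\mathcal IK=P$, and $K\mathcal Ix=x$ for $x\in S$.

For $v\in\mathbb R^E$, let $v_j$ be its block on the edges into $j$. Put $Y_j=1+\max_{i\to j}M_i(t_0,l)$, with an empty maximum equal to zero. Each moment of $Y_j$ is uniformly bounded, and

$$|v^\top Z_j|\le CY_j\|v_j\|,\qquad Y_j^{-C}\le e^{\theta^\top Z_j}\le Y_j^C .$$

The score is $U=\sum_lU_l$, where $U_l=\sum_j\int(Z_j-\bar Z)(dN_j-\lambda_jdt)$. Its covariance is $\mathcal I=\sum_l\mathcal I_l$, with $\mathcal I_l=\operatorname{Cov}U_l$.

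For finite $\mathcal F\subset S$, put $\|x\|_{\mathcal F}=\max_{f\in\mathcal F}|f^\top x|$ and $g_{\mathcal F}=\mathbb E\|\zeta\|_{\mathcal F}$, where $\zeta$ is standard normal on $S$. Every contrast has the form $z^\top\Omega=f^\top\theta$ with $f=B(B^\top B)^{-1}z$. The coordinate vectors $z$ give a set $\mathcal F_1$ for which

$$\|B\Omega\|_{\mathcal F_1}=\|\Omega\|_\infty,\qquad g_{\mathcal F_1}=g,\qquad \max_{f\in\mathcal F_1}\|f\|^2=R.$$

The columns of $P$ give a set $\mathcal F_2$ with $\|x\|_{\mathcal F_2}=\|x\|_\infty$ on $S$. Below, $\mathcal F$ is either of these sets, so $|\mathcal F|\le n^2$.

The indicators $\mathbf 1_j$ of the nonempty blocks are orthogonal vectors in $S$, and there are at least $n/(2\kappa)$ of them. The variables $\mathbf 1_j^\top\zeta$ are independent normals with variance at least one, and $|\mathbf 1_j^\top\zeta|\le\kappa\|\zeta\|_\infty$. With a union bound and $\|B\Omega\|_\infty\le2\|\Omega\|_\infty$, this gives

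$$g_{\mathcal F_2}\asymp\sqrt{\log n},\qquad g\ge g_{\mathcal F_2}/2.\tag{5}$$

We use three standard inequalities. For independent symmetric random matrices $X_l$ acting on $\mathbb R^E$, symmetrization and the matrix Khintchine inequality (Tropp, 2016) give

$$\mathbb E\Big\|\sum_l(X_l-\mathbb EX_l)\Big\|\le C\sqrt{\log n}\,\Big(\sum_l\mathbb E\|X_l\|^2\Big)^{1/2}.\tag{6}$$

Let $X=\sum_{l,j}\int h_{jl}(dN_j-\lambda_jdt)$ with $h$ predictable, and put $\nu_q=\sum_{l,j}\int|h_{jl}|^q\lambda_jdt$. The Burkholder–Rosenthal inequality states that $\mathbb E|X|^p\le C_p\mathbb E(\nu_2^{p/2}+\nu_p)$ for $p\ge2$. The martingale Bernstein inequality (van de Geer, 1995) gives

$$\nu_q\le q!\,\sigma^2d^{\,q-2}\ \text{ a.s. for all integers }q\ge2\quad\Longrightarrow\quad\|X\|_p\le C(\sigma\sqrt p+dp).\tag{7}$$

The next lemma is generic chaining on a finite set.

**Lemma 1.** *Suppose that a random vector $X$ satisfies $\|v^\top X\|_p\le\sigma\sqrt p\,\|v\|$ for $2\le p\le p_n:=40\log n$ and for all differences $v$ of elements of $\mathcal F\cup\{0\}$. Then $\mathbb E\|X\|_{\mathcal F}\le C\sigma g_{\mathcal F}$.*

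*Proof.* Let $T=\mathcal F\cup\{0\}$. The majorizing measure theorem (Talagrand, 2014) provides sets $T_s\subset T$ with $|T_0|=1$, $|T_s|\le2^{2^s}$ and

$$\max_{t\in T}\sum_s2^{s/2}\operatorname{dist}(t,T_s)\le Cg_{\mathcal F}.$$

We may take $T_s=T$ at the first $s\ge1$ with $2^{2^s}\ge|T|$. Join each $t$ to $T_0$ through its nearest points in the sets $T_s$. There are at most $2^{2^{s+1}}$ links at level $s$.

Apply Markov's inequality with $p=2^{s+2}\le p_n$. For $u\ge2$, every link $v$ at every level $s$ satisfies $|v^\top X|\le2u\sigma2^{s/2}\|v\|$, except with probability at most $\sum_{s\ge1}(\sqrt2/u)^{2^{s+2}}\le Cu^{-8}$. Sum along the chains and integrate over $u$. ∎

### A.2 Moments and information

*Proof of Proposition 1.* Put $X_j(t)=1+A_j(t_0)+N_j(t)$, and stop when the total number of responses reaches a given level. On $\mathcal P$ we have $\lambda_j\le\lambda_0\prod_{i\to j}X_i^{\max(\theta_{ij},0)}$, and the exponents sum to at most one. Also $(X+1)^q-X^q\le C_qX^{q-1}$ for $X\ge1$. By Hölder's inequality, $\mu(t)=\max_j\mathbb EX_j(t)^q$ satisfies

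$$\mu(t)\le\mu(0)+C_q\int_0^t\lambda_0\,\mu\,ds.$$

Gronwall's inequality bounds $\mu$ independently of the stopping level. Letting that level grow excludes explosion and proves (C). ∎

Under (A), an account serves as a control at most $\kappa^2+1$ times. Hence it belongs to at most $C$ pairs $\{j,j'\}$, and at most $C$ colours are used.

**Lemma 2.** *Assume (A)–(C).*

1. *A topic with the colour of $e$ contains a trial for $e$ with probability at least $c$.*
2. *$cI\preceq\mathcal I_l\preceq CI$, and $\|v^\top U_l\|_p\le C_p\|v\|$ for all $v$ and $p\ge2$.*

*Proof.* Measure time by the integrated baseline, so that $\lambda_0=1$. Let $e=(i\to j)$, and let $F$ be the set of accounts followed by $j$ or $j'$. With probability at least $c_0=\kappa^{-2\kappa}$, no member of $F$ posts before time $1/\kappa$. Let $D_t$ be the event that this happens and that no member of $F$ responds before $t$.

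Since $\lambda_u\le Y_u^C$, we have $\mathbb P(D_t)\ge c_0-Ct\ge c_0/2$ for $t\le t_1$, where $t_1<1/(2\kappa)$ is a small constant. By the Cauchy–Schwarz inequality,

$$\mathbb E\{1_{D_t}\lambda_i(t)\}\ge\mathbb P(D_t)^2/\mathbb EY_i^C\ge c .$$

Integrate over $[0,t_1]$. With probability at least some $c_1>0$, no member of $F$ posts before $1/\kappa$ and the first response from $F$ comes from $i$, at a time $\sigma\le t_1$.

The probability of a response from $F\cup\{j,j'\}$ during $(\sigma,\sigma+h]$ is at most $Ch$. Choose a constant $h<1/(2\kappa)$ with $Ch\le c_1/2$. The expected time for which $e$ is active and has not yet produced a trial is then at least $hc_1/2$. During that time trials occur at rate $1+2^{\theta_e}\ge1$. This proves part 1.

For part 2, note that

$$v^\top\mathcal I_lv=\mathbb E\int\min_{y\in\mathbb R}\sum_j(v^\top Z_j-y)^2\lambda_j\,dt .$$

Taking $y=0$ gives the upper bound. For an active edge $e$, the accounts $j$ and $j'$ contribute $2^{\theta_e}(v_e\log2-y)^2+y^2\ge cv_e^2$. Each account lies in at most $C$ pairs, and each edge is active for expected time at least $c$. This gives the lower bound.

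By Jensen's inequality, for $q\ge2$,

$$\sum_j|v^\top(Z_j-\bar Z)|^q\lambda_j\le2^q\sum_j|v^\top Z_j|^q\lambda_j\le C_q\sum_j\|v_j\|^qY_j^{C+q}.$$

The moment bound follows from the Burkholder–Rosenthal and Minkowski inequalities. ∎

It follows that $K$ has eigenvalues of order $1/\Gamma$ on $S$. By Lyapunov's theorem, as $\Gamma\to\infty$,

$$f^\top KU/(f^\top Kf)^{1/2}\Rightarrow N(0,1)\tag{8}$$

for every deterministic sequence $0\ne f\in S$. For $f=B(B^\top B)^{-1}z$, the denominator is the one in (3).

### A.3 Proof of Theorem 1

Put $\delta=KU$.

**Step 1: the linear term.** By symmetrization, $\mathbb E\|\delta\|_{\mathcal F}\le2\mathbb E\|\sum_l\pm KU_l\|_{\mathcal F}$, with independent random signs. Given the data, Lemma 1 applies with

$$\sigma^2=\max_v\sum_l(v^\top KU_l)^2/\|v\|^2,$$

where $v$ ranges over at most $Cn^4$ vectors. Each sum has mean at most $C/\Gamma$ and, by Rosenthal's inequality, centred $L^{16}$ norm at most $C\Gamma^{-3/2}$. Hence $\mathbb E\sigma^2\le C/\Gamma+Cn^{1/4}\Gamma^{-3/2}\le C/\Gamma$, and

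$$\mathbb E\|\delta\|_{\mathcal F}\le Cg_{\mathcal F}/\sqrt\Gamma.\tag{9}$$

**Step 2: derivatives.** Let $H=\sum_lH_l$ and $T=\sum_lT_l$ be the second and third derivatives of $-LL$, evaluated at $\theta$ unless indicated. At $\theta'$, each response contributes the second or third central moment of the $Z_j$ under the probabilities $p_j\propto e^{\theta'^\top Z_j}$.

Write $\langle\cdot\rangle$ for an average over accounts. If $\|\theta'-\theta\|_\infty\le1$, the inequality between harmonic and arithmetic means gives $p_j\le Y_j^C\langle Y^C\rangle/n$. By Cauchy–Schwarz, the $p$-mean of $v^\top Z_j$ is at most $C\langle Y^C\rangle^2\|v\|/\sqrt n$ in absolute value. A topic has $n\langle N(t_0)\rangle$ responses.

Put $v_j^*=\|v_j\|+\|v\|/\sqrt n$. We obtain variables $W_{jl}\ge0$, determined by topic $l$ and with each moment uniformly bounded, such that for all these $\theta'$,

$$|H_l(\theta')[u,v]|\le\sum_jW_{jl}u_j^*v_j^*,\qquad|T_l(\theta')[u,v,w]|\le\sum_jW_{jl}u_j^*v_j^*w_j^*.\tag{10}$$

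Note that $\sum_j(v_j^*)^2\le4\|v\|^2$ and $v_j^*\le C\|v\|_\infty$. Fourth moments give

$$\max_j\sum_lW_{jl}=O_P(\Gamma+n^{1/4}\sqrt\Gamma)=O_P(\Gamma).$$

Also $\mathbb EH_l=\mathcal I_l$ and $\mathbb E\|H_l\|^2\le16\,\mathbb E\max_jW_{jl}^2\le Cn^{1/4}$, so (6) gives $\|H-\mathcal I\|=o_P(\Gamma)$. Combining this with the bound on $T$, for every deterministic $\varrho\to0$,

$$\sup_{\|\theta'-\theta\|_\infty\le2\varrho}\|H(\theta')-\mathcal I\|=o_P(\Gamma).\tag{11}$$

**Step 3: the gradient after one step.** Let $r=\nabla LL(\theta+\delta)$. Since $P(U-\mathcal I\delta)=0$,

$$Pr=-P(H-\mathcal I)\delta-P\int_0^1(1-s)\,T(\theta+s\delta)[\,\cdot,\delta,\delta]\,ds .$$

Lemma 2 gives $\|(KU_l)_j^*\|_p\le C_p/\Gamma$ and $\|\delta_j^*\|_p\le C_p/\sqrt\Gamma$. By (10), the integral has norm at most

$$2\Big(\max_j\sum_lW_{jl}\Big)\Big\{\sum_j(\delta_j^*)^4\Big\}^{1/2}=O_P(\sqrt n).$$

Next, $(H-\mathcal I)\delta=\sum_{l,l'}(H_l-\mathcal I_l)KU_{l'}$. By (10) and Hölder's inequality, each summand has mean squared norm at most $Cn/\Gamma^2$. The $\Gamma$ diagonal terms therefore sum to $O_P(\sqrt n)$. Off-diagonal terms are uncorrelated unless they have the same unordered pair of indices, so they also sum to $O_P(\sqrt n)$. Thus $\|Pr\|=O_P(\sqrt n)$.

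**Step 4: conclusion.** Choose $\varrho\to0$ so slowly that $\varrho\Gamma/\sqrt n\to\infty$ and $\mathbb P(\|\delta\|_\infty\le\varrho)\to1$. By (11), with probability tending to one, $LL$ is $c\Gamma$-strongly concave on the Euclidean ball in $S$ with centre $\theta+\delta$ and radius $\varrho$. By Step 3, it has an interior maximizer within $O_P(\sqrt n/\Gamma)$ of the centre. Concavity makes this the unique maximizer on $S$.

Expanding the likelihood equation about $\theta+\delta$ and using (11) again gives

$$\hat\theta-\theta-\delta=Kr+o_P(\sqrt n/\Gamma),\qquad\|Kr\|=O_P(\sqrt n/\Gamma),\tag{12}$$

in Euclidean norm. The rates follow from (5), (9) and (12). If $\Gamma/n\to\infty$, the right side of (12) is $o_P(\Gamma^{-1/2})$, and (8) gives (3). ∎

### A.4 Proof of Theorem 2

Here $\omega\to\infty$, every fixed power of $\tau$ is $\omega^{o(1)}$, and $m\ge\omega^{3/4}\log n$.

**Lemma 3.** *On an enlarged probability space, each pilot equals $\theta+\epsilon$ with probability tending to one. Given the group assignment, $\epsilon$ is independent of the other two groups, and its coordinates are independent, symmetric and have moment generating function (2).*

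*Proof.* Condition on the groups and colours, and run the topics of the relevant group one after another. Pairs of the same colour are disjoint, so each response produces at most one trial. By the form of the intensities, a trial for $e$ succeeds with probability $p_e=2^{\theta_e}/(1+2^{\theta_e})$, given the past and given that the trial belongs to $e$.

After the last topic, append infinitely many artificial trials with these probabilities, cycling through the edges. Let $\xi_{e,s}$ be the $s$th outcome for $e$. For finitely many numbers $y_{e,s}$, form the product of the factors

$$\exp(y_{e,s}\xi_{e,s})\big/\{1-p_e+p_e\exp(y_{e,s})\}$$

over the trials seen so far. This is a bounded martingale, so its limit has mean one. Hence the $\xi_{e,s}$ are independent Bernoulli$(p_e)$ variables.

With the exponential variables as waiting times, the successes and failures for $e$ form independent Poisson processes of rates $p_e$ and $1-p_e$. For the extended sequences, therefore,

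$$\log_2(T_e^0/T_e^1)=\theta_e+\log_2(\gamma_e/\gamma_e'),$$

where all the $\gamma_e,\gamma_e'$ are independent gamma variables of shape $m$. Euler's product for the gamma function gives (2).

Unconditionally, the number of real trials for $e$ is a sum of independent indicators, with mean at least $c\pi\Gamma$ by Lemma 2. Since $m=o(\pi\Gamma)$, Chernoff bounds for this number and for the first $\lfloor c\pi\Gamma/2\rfloor$ outcomes show that an artificial trial is needed with probability at most $Ce^{-c\pi\Gamma}$. A union bound over edges finishes the proof, because $\pi\Gamma/\log n\to\infty$. ∎

From now on $a$ and $b=\theta+\epsilon$ denote the extended pilots. By (2), $1\le\phi(x)\le e^{Cx^2/m}$ for $|x|\le m/4$. Consequently,

$$\|v^\top\epsilon\|_p\le C\sqrt{p/m}\,\|v\|\quad(2\le p\le m/16),\qquad\|a-\theta\|_\infty+\|\epsilon\|_\infty=O_P(\omega^{-3/8}).\tag{13}$$

Put $\lambda_j^a=1\{j\in\mathcal R\}\lambda_0e^{a^\top Z_j}$, and define

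$$J_l(a)=\sum_j\int(Z_j-\bar Z^a)^{\otimes2}\lambda_j^a\,dt,\qquad J=\sum_{l\in\mathcal L_3}J_l(a),$$

$$U_l^\tau=\int\sum_{j\in\mathcal R}(Z_j-\bar Z^\theta)\,dN_j,\qquad U^\tau=\sum_{l\in\mathcal L_3}U_l^\tau.$$

**Lemma 4.** *We have $\|\operatorname{Cov}(U-U^\tau)\|=o(\Gamma)$, $\|\hat H-\mathcal I\|=o_P(\Gamma)$ and $\|\hat H-J\|=o_P(\Gamma\omega^{-1/3})$.*

*Proof.* Both $\operatorname{Cov}(U_l^\tau)$ and $\operatorname{Cov}(U_l,U_l^\tau)$ equal $\mathbb EJ_l(\theta)$. Hence $\operatorname{Cov}(U_l-U_l^\tau)=\mathcal I_l-\mathbb EJ_l(\theta)$. Taking $y=v^\top\bar Z^\theta$ in the variational formula of Lemma 2 gives

$$v^\top\{\mathcal I_l-\mathbb EJ_l(\theta)\}v\le2\,\mathbb E\int\sum_{j\notin\mathcal R}\{(v^\top Z_j)^2+(v^\top\bar Z^\theta)^2\}\lambda_j\,dt .$$

By Markov's inequality, a given account ever lies outside $\mathcal R$ with probability at most $C/\tau$. The first term is therefore at most $C\tau^{-1/2}\|v\|^2$. The second vanishes when $\mathcal R$ is empty. Otherwise $|\mathcal R|\ge n/2$, and Jensen's inequality bounds its integrand by

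$$\tau^C\big\langle Y^C1\{Y>\tau\}\big\rangle\sum_j(v^\top Z_j)^2\lambda_j .$$

The factor before the sum tends to zero in $L^2$ by (C). Thus $\max_l\|\mathcal I_l-\mathbb EJ_l(\theta)\|\to0$. Since $\pi\to0$, the first claim follows.

Let $\hat J_l=\int\sum_{j\in\mathcal R}V^\theta dN_j$, which has the same mean as $J_l(\theta)$. The $Z_j$ have disjoint supports, so $\|J_l(\theta)\|\le\tau^C$ and $\|V^\theta\|\le\tau^C/n$. At most $\tau n+1$ responses are counted, so $\|\hat J_l\|\le\tau^C$.

Apply (6) to the matrices $1\{l\in\mathcal L_3\}J_l(\theta)$ and to $\pi^{-1}(1-2\pi)1\{l\in\mathcal L_1\}\hat J_l$. Both sums lie within $O_P(\Gamma\tau^C\omega^{-7/16})$ of $(1-2\pi)\sum_l\mathbb EJ_l(\theta)$.

Replacing $\theta$ by $a$ multiplies all weights on the risk set by $1+O_P(\tau\omega^{-3/8})$, uniformly. By the variational formula for a variance, the matrices change by factors of the same order in the semidefinite ordering. The other two claims follow. ∎

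Put $\hat K=B(B^\top\hat HB)^{-1}B^\top$. Lemma 4 gives $\|\hat K-K\|=o_P(1/\Gamma)$. With probability tending to one,

$$\|\hat K\|\le C/\Gamma,\quad\|J\|<C\Gamma,\quad\|\hat H-J\|\le\Gamma\omega^{-1/3},\quad\|a-\theta\|_\infty,\ \|\epsilon\|_\infty\le\omega^{-1/3}.\tag{14}$$

Each conditioning below includes the group assignment. We work on the event where those bounds in (14) that are determined by the conditioning hold.

**The decomposition.** Define

$$\rho_j=e^{-\epsilon^\top Z_j}\Big/\prod_{i\to j}\phi(x_i),\qquad d_j=\rho_j-1+\epsilon^\top Z_j .$$

Given the first two groups, $\Psi$ has compensator $\sum_{l\in\mathcal L_3}\sum_j\int(Z_j-\bar Z^a)\rho_j\lambda_j^adt$. Let $\mathcal M$ be its martingale part. Since $\sum_j(Z_j-\bar Z^a)\lambda_j^a=0$, we have exactly

$$\tilde\theta-\theta=\hat K\mathcal M+\hat K(\hat H-J)\epsilon+\hat K\mathcal Q,\qquad\mathcal Q=\sum_j\sum_{l\in\mathcal L_3}\int(Z_j-\bar Z^a)\,d_j\lambda_j^a\,dt .\tag{15}$$

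We bound the three terms, last to first. Fix $v$, put $u=\hat Kv$, and let $2\le p\le p_n$.

**The third term.** Condition on groups 1 and 3. Then $u^\top\mathcal Q=\sum_j\xi_j$, where $\xi_j$ depends only on the block $\epsilon_j$. The $\xi_j$ are therefore independent. They are centred because $\mathbb E\rho_j=1$, and this is what prevents the bias from accumulating.

For $j\in\mathcal R$ and $y=\epsilon^\top Z_j$, we have $|d_j|\le e^{|y|}(y^2+C\tau^2/m)$. For $2\le q\le2p_n$, (2) and (13) give $\|e^{|y|}\|_{2q}\le C$ and $\|y\|_{4q}^2\le C\tau^2q/m$. Thus $\|d_j\|_q\le\tau^Cq/m$. By Minkowski's inequality, $\|\xi_j\|_q\le qs_j$, where

$$s_j=\frac{\tau^C}m\sum_{l\in\mathcal L_3}\int|u^\top(Z_j-\bar Z^a)|\lambda_j^a\,dt .$$

Since $\sum_l\int\lambda_j^adt\le\tau^C\Gamma$, Cauchy–Schwarz gives

$$\sum_js_j^2\le\tau^Cm^{-2}\,\Gamma\,u^\top Ju\le\tau^Cm^{-2}\|v\|^2 .$$

Symmetrize the $\xi_j$ and expand the smallest even power of their sum that is at least $p$. Term by term, its expectation is dominated by the corresponding one for independent Laplace variables of scales $Cs_j$. Hence $\|\sum_j\xi_j\|_p\le Cp(\sum_js_j^2)^{1/2}$. Since $\sqrt{p_n\Gamma}/m\le C\omega^{-1/4}$,

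$$\|v^\top\hat K\mathcal Q\|_p\le\tau^C\omega^{-1/4}\sqrt{p/\Gamma}\,\|v\|.\tag{16}$$

**The second term.** Under the same conditioning, (13) and (14) give

$$\|v^\top\hat K(\hat H-J)\epsilon\|_p\le C\omega^{-1/3+1/8}\sqrt{p/\Gamma}\,\|v\|.\tag{17}$$

**The first term.** Condition on groups 1 and 2, and run the topics of group 3 in succession. Stop when the norm of the running integral that defines $J$ reaches the bound $C\Gamma$ in (14). With probability tending to one this never happens.

On the risk set, $e^{(a-\theta)^\top Z_j}$ and $\rho_j$ are uniformly $1+o(1)$. The stopped martingale $u^\top\mathcal M$ therefore has predictable variation at most $C\Gamma\|u\|^2$ and jumps at most $C\tau\|u\|$. By (7), it satisfies

$$\|u^\top\mathcal M\|_p\le C(\sqrt{p\Gamma}+\tau p)\|u\|\le C\sqrt{p/\Gamma}\,\|v\|.\tag{18}$$

Applying Lemma 1 conditionally to (16), (17) and (18) gives $\|\tilde\theta-\theta\|_{\mathcal F}=O_P(g_{\mathcal F}/\sqrt\Gamma)$. This proves both rates.

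**Normality.** Take $v=f\in S$. By (16) and (17), the last two terms of (15) contribute $o_P(\|f\|/\sqrt\Gamma)$.

Condition again on groups 1 and 2. The weights for $a$ and $\theta$ differ by factors $1+O(\tau\omega^{-1/3})$, so

$$|u^\top(\bar Z^a-\bar Z^\theta)|\le C\tau\omega^{-1/3}(u^\top V^au)^{1/2}.$$

Also $e^{(a-\theta)^\top Z_j}\rho_j=1+O(\tau\omega^{-1/3})$ on the risk set. Hence $u^\top(\mathcal M-U^\tau)$ has predictable variation at most $C\tau^2\omega^{-2/3}u^\top Ju$. Here $\|J\|\le\tau^C\Gamma$ surely, so this variation is $o(\|f\|^2/\Gamma)$.

The conditional variance of $f^\top(\hat K-K)U^\tau$ is at most $C\Gamma\|\hat K-K\|^2\|f\|^2=o_P(\|f\|^2/\Gamma)$. By Lemma 4, the variance of $f^\top K(U^\tau-U)$ is $o(\|f\|^2/\Gamma)$. Therefore

$$f^\top(\tilde\theta-\theta)=f^\top KU+o_P(\|f\|/\sqrt\Gamma).$$

Now (8) and $f^\top\hat Kf/f^\top Kf\to_P1$ complete the proof. ∎

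### A.5 Proof of Theorem 3

An estimator may ignore additional topics. It therefore suffices to treat $\Gamma\ge C_1\log n$, with $C_1$ large, and to prove a lower bound of order $\varrho=g_{\mathcal F}/\sqrt\Gamma$. We use the integration by parts behind the van Trees inequality (Gill and Levit, 1995), applied to a smoothed norm.

**The prior.** The constant vector $\mathbf 1$ lies in $S$. Let $\theta=-\frac23\mathbf 1+X$, where $X\in S$ has density proportional to

$$e^{-\Gamma\|x\|^2/2}\psi(x),\qquad\psi(x)=\max(1-3\|x\|_\infty,0).$$

All edge effects lie in $[-1,-1/3]$, so the prior is supported in $\mathcal P$. By (5), $\mathbb E\psi(\zeta/\sqrt\Gamma)\ge1/2$ when $C_1$ is large. The prior density is thus at most twice that of $\zeta/\sqrt\Gamma$. Since $\max_{f\in\mathcal F}\|f\|\le Cg_{\mathcal F}$, Gaussian concentration gives $\mathbb E\|X\|_{\mathcal F}^2\le C\varrho^2$. As $\|\nabla\psi\|\le3$, the prior score $s_0=-\Gamma X+\nabla\psi(X)/\psi(X)$ satisfies $\mathbb E\|s_0\|_{\mathcal F}\le C\sqrt\Gamma g_{\mathcal F}$.

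**The score of the data.** With known baselines, the full likelihood has score $s_1=P\sum_{l,j}\int Z_j(dN_j-\lambda_jdt)$. Put $y=\sum_{i\to j}x_i$. Then

$$|v^\top Z_j|^q\lambda_j\le\|v_j\|^q\,y^qe^{-y/3}\lambda_0\le q!\,(3\|v_j\|)^q\lambda_0 .$$

By (7), $\|v^\top s_1\|_p\le C\sqrt{p\Gamma}\,\|v\|$ for $v\in S$ and $p\le p_n$. Lemma 1 now gives

$$\Lambda:=\mathbb E\|s_0+s_1\|_{\mathcal F}\le C\sqrt\Gamma\,g_{\mathcal F}.$$

**The bound in mean.** Let $\check X$ be a bounded estimator of $X$ with values in $S$, and put $u_s(x)=\mathbb E\|x+\sqrt s\,\zeta\|_{\mathcal F}$. On $S$ we have $\partial_su_s=\frac12\Delta u_s$ and $|v^\top\nabla u_s|\le\|v\|_{\mathcal F}$. For fixed data, the joint density is Lipschitz and compactly supported in $x$. Integration by parts gives, for $s>0$,

$$\frac d{ds}\mathbb Eu_s(X-\check X)=-\frac12\,\mathbb E\big\{(s_0+s_1)^\top\nabla u_s(X-\check X)\big\}\le\frac\Lambda2 .$$

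By convexity and symmetry, $u_s\ge\sqrt s\,g_{\mathcal F}$. Integrating up to $s=(g_{\mathcal F}/\Lambda)^2$ yields

$$\mathbb E\|\check X-X\|_{\mathcal F}\ge g_{\mathcal F}^2/(2\Lambda)\ge c_0\varrho.\tag{19}$$

**The bound in probability.** Let $\check X$ now be arbitrary, and let $\chi$ be the probability that its error exceeds $c_0\varrho/4$. For a constant $t\ge c_0$, replace $\check X$ by zero when $\|\check X\|_{\mathcal F}>2t\varrho$.

If $\|X\|_{\mathcal F}\le t\varrho$, the new error is at most $3t\varrho$, and it is at most $c_0\varrho/4$ whenever the old error was. If $\|X\|_{\mathcal F}>t\varrho$, the new error is at most $3\|X\|_{\mathcal F}$. By (19) and the second moment bound on $X$,

$$c_0\le c_0/4+3t\chi+C/t .$$

A large constant $t$ gives $\chi\ge c$. The supremum over $\mathcal P$ is at least this prior average. ∎

### A.6 Proof of Theorem 4

Conditions (A)–(C) are immediate. We write $\tilde O$ for bounds that hold up to powers of $\log n$. In the range considered $\Gamma\le n$, so the largest covariate over all accounts and topics is $\tilde O(1)$ in every $L^p$.

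**Step 1: geometry.** On each gadget, with the edges ordered as in (4), define

$$y=(\tfrac34,-1,\tfrac14,\tfrac14,-\tfrac14),\qquad z=\tfrac12(1,0,-1,-1,1).$$

Then $y\perp z$, $\|z\|=1$ and $\|y\|^2=7/4$. For any $\theta\in S$ we have $z^\top\theta=0$ and $y^\top\theta=\alpha_{h_{s-1}}-\alpha_{h_s}$.

The space $S^\perp$ has dimension $5k^2-(3k^2+k)=k^2+k(k-1)$. It is therefore spanned by the $k^2$ vectors $z$ together with the zero-sum combinations of the vectors $y$ between each pair of consecutive hubs. Hence

$$P_{ee}=1-z_e^2-\tfrac47(1-k^{-1})\,y_e^2 .$$

Let $w$ be $k^{-1}$ times the sum of all the vectors $y$. Then $w\in S$, $\|w\|^2=7/4$, $\|w\|_\infty=1/k$, and $w^\top\mathbf 1_j=0$ for all $j$. Also $w^\top\theta=\alpha_{h_0}-\alpha_{h_k}$. On one gadget, $\sum y_e=0$, $\sum y_ez_e^2=1/4$ and $\sum y_e^3=-9/16$. Thus

$$\sum_ew_eP_{ee}=k\Big\{-\frac14+\frac9{28}\Big(1-\frac1k\Big)\Big\}=\frac k{14}+O(1).\tag{20}$$

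Truncating $w$ at any hub shows that each hub has resistance at most $7/4$ from $h_0$. Every other vertex is within two edges of a hub. So $R\asymp1$, and (5) with a union bound gives $g^2\asymp\log n$.

**Step 2: information.** Here $\bar Z=n^{-1}\sum_jZ_j$ and $\mathcal I_1=D-F$, where

$$D=\sigma_2I+\Big\{\int(\mathbb Ex_1)^2dt\Big\}\sum_j\mathbf 1_j\mathbf 1_j^\top,\qquad F=n\,\mathbb E\int\bar Z^{\otimes2}dt,\qquad\operatorname{tr}F=O(1).$$

We have $Dw=\sigma_2w$. Since $w^\top\bar Z=(x_{h_0}-x_{h_k})/n$, we also have $\|Fw\|=O(n^{-1/2})$. With $K_1=\Gamma K$, it follows that $\|K_1w-w/\sigma_2\|\to0$.

The matrix $D$ preserves $S$. Hence $K_1-PD^{-1}=K_1FPD^{-1}$, which has trace norm $O(1)$. Moreover $PD^{-1}=\sigma_2^{-1}P-\sum_jc_j\mathbf 1_j\mathbf 1_j^\top$ for some numbers $c_j$.

Since $\Gamma=o(k^2)$, we have $w^\top\delta=O_P(\Gamma^{-1/2})=o_P(k/\Gamma)$. Thus (12) and $\|Pr\|=O_P(k)$ give

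$$-\hat\alpha_{h_k}=\frac{w^\top r}{\sigma_2\Gamma}+o_P\Big(\frac k\Gamma\Big),\qquad w^\top r=-w^\top(H-\mathcal I)\delta-\frac12T[w,\delta,\delta]+o_P(k).\tag{21}$$

For the last remainder, each of the $O_P(n\Gamma)$ responses contributes at most $C\max_j|w^\top Z_j|\max_j|\delta^\top Z_j|^3$ to the fourth derivative. By (9), the total is $\tilde O_P(k/\sqrt\Gamma)=o_P(k)$.

**Step 3: the Hessian term is negligible.** Let $b_l=(H_l-\mathcal I_1)w$, which has $L^2$ norm $\tilde O(1)$. Then

$$w^\top(H-\mathcal I)\delta=\Gamma^{-1}\sum_{l,l'}b_l^\top K_1U_{l'} .$$

By independence and $\|\mathcal I_1\|\le C$, the off-diagonal part has second moment $\tilde O(1)$.

For the diagonal part, let $\bar N=\sum_jN_j$, and let $V$ be the covariance of the $Z_j$ under uniform weights. Then $H_l=\int V\,d\bar N$ and $\|V\|=\tilde O(1/n)$. Write

$$b_l=b_l'+\int Vw\,(d\bar N-n\,dt),\qquad U_l=U_l'-\int\bar Z\,(d\bar N-n\,dt),$$

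where $U_l'=\sum_j\int Z_j(dN_j-dt)$. The two displayed integrals have $L^2$ norms $\tilde O(n^{-1/2})$ and $O(1)$, while $U_l$ has $L^2$ norm $O(\sqrt n)$.

The vector $b_l'$ depends only on the paths of accounts that have followers. Accounts with $Z_j\not\equiv0$ have no followers. Given those paths, $U_l'$ is therefore centred, with covariance of norm $\tilde O(1)$. Consequently $\mathbb E|b_l^\top K_1U_l|=\tilde O(1)$, and the Hessian term is $o_P(k)$.

**Step 4: the cubic term.** Let $Q_l$ be the matrix $T_l[w,\cdot,\cdot]$ and put $Q=\mathbb EQ_l$. Since $\|w\|_\infty=1/k$, the norm $\|Q_l\|$ is $\tilde O(1/k)$ in $L^2$. By (6) and $\|\delta\|^2=O_P(n/\Gamma)$,

$$T[w,\delta,\delta]=\Gamma\,\delta^\top Q\delta+\tilde O_P(k/\sqrt\Gamma).$$

The quadratic form $\Gamma\delta^\top Q\delta$ has mean $\operatorname{tr}(QK_1)$. Separating its diagonal and off-diagonal terms bounds its variance by

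$$C\|Q\|^2\{n+\Gamma^{-1}\mathbb E\|U_1\|^4\}=\tilde O(1+k^2/\Gamma)=o(k^2).$$

It remains to compute the mean. With $a_j=w^\top(Z_j-\bar Z)$, we have

$$Q=\mathbb E\int\sum_ja_j(Z_j-\bar Z)^{\otimes2}dt.$$

Here $\sum_ja_j=0$, $\|\sum_ja_jZ_j\|=\tilde O(1)$, $\|\bar Z\|=\tilde O(n^{-1/2})$ and $w^\top\bar Z=\tilde O(1/n)$. So $Q$ differs by $\tilde O(1)$ in trace norm from

$$Q^0=\mathbb E\int\sum_j(w^\top Z_j)Z_j^{\otimes2}dt=\sigma_3\operatorname{diag}(w)+\mu\sum_j(w_j\mathbf 1_j^\top+\mathbf 1_jw_j^\top).$$

In this formula $\mu=\int\mathbb Ex_1\operatorname{Var}x_1\,dt$, and $w_j$ is extended by zeros. The second equality uses the independence of the $x_i$ and $w_j^\top\mathbf 1_j=0$.

Now $\mathbf 1_j^\top Q^0\mathbf 1_j=0$ and $w_j^\top P\mathbf 1_j=0$. Step 2 and (20) give

$$\operatorname{tr}(QK_1)=\frac{\sigma_3}{\sigma_2}\sum_ew_eP_{ee}+\tilde O(1)=\frac{\sigma_3}{14\sigma_2}\,k+o(k).$$

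Substitution in (21) proves the expansion. The denominator in (3) for this coordinate is of order $\Gamma^{-1/2}=o(k/\Gamma)$, so (3) fails.

Finally, suppose that $\hat\alpha_{h_k}$ were consistent along $\Gamma=\lceil C_sk\rceil$ for each of a sequence of constants $C_s\to\infty$. Choose $k_s\ge C_s^2$ so large that $\mathbb P(|\hat\alpha_{h_{k_s}}|>C_s^{-2})<1/s$. Along this sequence $\Gamma/k\to\infty$, $\Gamma/k^2\to0$ and $\hat\alpha_{h_k}=o_P(k/\Gamma)$, which contradicts the expansion. ∎
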